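# How Many Specialists Does a Soup Need? Optimal Policy Bases for Online Preference Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy souping personalizes a large language model (LLM) by mixing the next-token logits of $K$ specialized policies. We determine how large $K$ must be in the worst case. Suppose that user rewards are convex combinations of $d+1$ attributes with returns in $[0,1]$, and that the KL coefficient is $\beta\le1$. The soup must be within KL divergence $\varepsilon\le10^{-3}$ of each user's optimal policy on every prompt. Its weights depend only on the user and have $\ell_1$ norm at most a fixed positive power of $1/\varepsilon$. Then the necessary and sufficient number of exactly trained specialists is

$$K=\binom{d+\Theta(m^*)}{d},\qquad m^*=\frac1\beta\min\Big\{\sqrt{L(d+L)},\ \frac L\beta\Big\},\qquad L=\log\frac1\varepsilon .$$

The constants do not depend on $d,\beta,\varepsilon$. The upper bound uses a regular lattice of preferences and explicit signed weights. It holds for every reference model, vocabulary and response length, with no representation assumption. The lower bound holds for two-token responses. When $\varepsilon\le\beta^3$, it also holds for arbitrary bounded features under the same weight budget.

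## 1 Introduction

Reinforcement learning from human feedback (RLHF) produces one policy per reward, and training a policy for every user is too expensive. A common alternative trains a library of specialists once and mixes their logits at decoding time (Shi et al., 2024; Hamidieh et al., 2026). For linear preferences, a weighted product of the specialists is exact on complete responses. The token-by-token mixture used in practice is generally inexact, because soft Q-functions are nonlinear in the reward.

Chow et al. (2026) proposed that the Q-functions of all users nevertheless lie in one low-dimensional *spectral representation*. A soup spanning it could then match any tailored policy. Their experiments suggest that each domain has a minimal adequate number of specialists. Their theory does not determine this number, and they note that their performance bound stays positive even when the basis spans the representation. They also ask about learning an optimal representation in pre-training.

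We give worst-case answers for bounded returns and prompt-independent weights.

- **An approximate spectral representation always exists.** It is spanned by specialists trained on a fixed lattice of preferences, and its size does not depend on the response length.
- **The lattice is optimal.** For weights of norm polynomial in $1/\varepsilon$, we prove a lower bound that matches up to a constant factor in the lattice resolution, simultaneously in $d$, $\beta$ and $\varepsilon$. For $\varepsilon\le\beta^3$ it covers every bounded learned representation.
- **The weight budget decides the rate.** Chow et al. restrict the weights to the unit $\ell_1$ ball. For fixed $d$ and $\beta\le1/8$, this requires order $\varepsilon^{-d/4}$ specialists. Any polynomial budget reduces the number to order $\log^d(1/\varepsilon)$.

Section 2 defines the model. Section 3 states the main results, and Section 4 gives the algorithm. Section 5 discusses earlier work and Section 6 concludes. All proofs are in Appendix A.

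## 2 Preliminaries

### 2.1 The Language MDP with Several Attributes

There are finitely many prompts and tokens, and responses have a finite length $T$. A state $s$ is a prompt followed by a partial response, and token $a$ leads to state $sa$. We consider only states reachable under the reference policy $\pi_{\rm ref}$. All policies have the same support as $\pi_{\rm ref}$.

Each token earns a nonnegative reward vector $\mathbf r(s,a)$ with coordinates $0,\dots,d$. Our only assumption is that the total $R(y)$ along each response $y$ lies in $[0,1]^{d+1}$. Other ranges amount to rescaling $\beta$.

A user is a point $w$ of the probability simplex $\Delta\subset\mathbb R^{d+1}$. The user maximizes the expected return $\langle w,R\rangle$ minus $\beta$ times the KL divergence to $\pi_{\rm ref}$. The solution is

$$\pi_w^*(a|s)=\pi_{\rm ref}(a|s)\,e^{(Q_w^*(s,a)-V_w^*(s))/\beta},\qquad Q_w^*(s,a)=\langle w,\mathbf r(s,a)\rangle+V^*_w(sa),$$

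where $V_w^*$ is the normalizer and vanishes at terminal states. Thus $Q^*_w\in[0,1]$, and on complete responses

$$\pi^*_w(y)\propto\pi_{\rm ref}(y)\,e^{\langle w,R(y)\rangle/\beta}.\tag{1}$$

Write $\mathrm{KL}_s(\pi\|\pi')$ for the divergence between the laws of the *entire continuation* from $s$. By (1), the regularized value of any policy $\pi$ satisfies

$$V_w^*(s)-V_w^\pi(s)=\beta\,\mathrm{KL}_s(\pi\|\pi_w^*).$$

### 2.2 Soups and Their Accuracy

A *basis* is a list of $K\ge1$ functions $\psi_j(s,a)\in[-1,1]$. Its soup with weights $\lambda\in\mathbb R^K$ is

$$\tilde\pi_\lambda(a|s)\propto\pi_{\rm ref}(a|s)\exp\Big(\frac1\beta\sum_j\lambda_j\psi_j(s,a)\Big).$$

A basis of *specialists* has $\psi_j=Q^*_{v_j}$ with $v_j\in\Delta$. If also $\sum_j\lambda_j=1$, then $\tilde\pi_\lambda(a|s)\propto\prod_j\pi^*_{v_j}(a|s)^{\lambda_j}$, which is ordinary logit mixing.

A basis is *$\varepsilon$-accurate with budget $\Lambda$* if every $w\in\Delta$ has weights $\lambda(w)$ with

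$$\|\lambda(w)\|_1\le\Lambda,\qquad \mathrm{KL}_s(\tilde\pi_{\lambda(w)}\|\pi^*_w)\le\varepsilon\quad\text{at every prompt }s.$$

In this normalization, the weight constraint of Chow et al. is $\Lambda=1$.

Let $\Delta_m=\{v\in\Delta:mv\in\mathbb Z^{d+1}\}$ be the simplex lattice (Scheffé, 1958). Its size is $G(m)=\binom{d+m}{d}$. We write $B=1/\beta$ and $L=\log(1/\varepsilon)$.

## 3 The Size of a Spectral Representation

A small uniform error in a value function does not by itself give a good decoder, because the error can accumulate over the response (Rohatgi et al., 2025). Our first result controls this accumulation for soups with weights of either sign.

**Lemma 1 (Horizon-free Error Bound).** *Fix a prompt and policies $p,p_1,\dots,p_K$. Let $\sum_j\lambda_j=1$ and $q(a|s)\propto\prod_jp_j(a|s)^{\lambda_j}$. Write $p(s)$ for the probability of reaching $s$, and set*

$$U(s)=\sum_j\lambda_j\log\frac{p_j(s)}{p(s)}.$$

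*Suppose that $|U(s)-U(s')|\le\eta$ and $\sum_j|\lambda_j|\,\mathrm{KL}_s(p\|p_j)\le D$ for all states $s,s'$ of this prompt. If $\kappa=\eta(\eta+2D)\le1/8$, then at every such state*

$$\mathrm{KL}_s(p\|q)\le\kappa,\qquad \mathrm{KL}_s(q\|p)\le15\kappa .$$

For specialists, $U$ is the error made in interpolating a log-partition function in the preference vector. The bound vanishes with that error. It remains to find how many interpolation points are needed.

**Theorem 1 (Optimal Basis Size).** *For every $\gamma>0$ there are $c,C>0$, depending only on $\gamma$, with the following property. Let $d\ge1$, $0<\beta\le1$ and $0<\varepsilon\le10^{-3}$, and put*

$$m^*=B\min\big\{\sqrt{L(d+L)},\ BL\big\}.$$

**1. Upper bound.** *For each integer $m\ge Cm^*$ there are explicit weights $\lambda(w)$ on the specialists indexed by $\Delta_m$, with $\|\lambda(w)\|_1\le\varepsilon^{-\gamma}$. The weights do not depend on the MDP. In every language MDP, for all users $w$ and states $s$,*

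$$\mathrm{KL}_s(\tilde\pi_{\lambda(w)}\|\pi_w^*)\le\varepsilon,\qquad \mathrm{KL}_s(\pi_w^*\|\tilde\pi_{\lambda(w)})\le\varepsilon .$$

**2. Lower bound for specialists.** *There is a language MDP with $T=2$ in which every basis of specialists that is $\varepsilon$-accurate with budget $\varepsilon^{-\gamma}$ has $K\ge G(\lfloor cm^*\rfloor)$.*

**3. Lower bound for all representations.** *If $\varepsilon\le\beta^3$, there is a language MDP with $T=2$ and a binary vocabulary in which every basis that is $\varepsilon$-accurate with budget $\varepsilon^{-\gamma}$ has $K\ge G(\lfloor cm^*\rfloor)$. With an unlimited budget, it still has $K\ge G(\lfloor cBL\rfloor)$.*

In the lower bounds, the basis and weights may be chosen with full knowledge of the MDP. Once $m^*$ exceeds a constant, Parts 1 and 2 give three scaling regimes.

| Preference dimension | Order of $m^*$ | Worst-case number of specialists |
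|---|---|---|
| $d\le L$ | $L/\beta$ | $\big(\Theta(L/(\beta d))\big)^d$ |
| $L\le d\le L/\beta^2$ | $\sqrt{dL}/\beta$ | $\big(\Theta(\sqrt{L/d}/\beta)\big)^d$ |
| $d\ge L/\beta^2$ | $L/\beta^2$ | $(ed\beta^2/L)^{\Theta(L/\beta^2)}$ |

For a fixed number of attributes, the size is polylogarithmic in $1/\varepsilon$. For fixed $\beta$ and $\varepsilon$, it is polynomial in the number of attributes. The next theorem gives the corresponding law for the unit budget.

**Theorem 2 (Unit Budget).** *Let $d\ge1$, $0<\beta\le1/8$ and $0<\varepsilon\le10^{-3}$. Put $M=B\varepsilon^{-1/4}$ and $m_1=M\min\{\sqrt{d+1},M\}$. The number of specialists needed for $\varepsilon$-accuracy with budget $1$, in the worst case over language MDPs, lies between $G(\lfloor cm_1\rfloor)$ and $G(\lceil Cm_1\rceil)$ for absolute constants $c,C>0$.*

**Remark 1 (Exact Linearity).** Lemma 1 of Chow et al. asserts that optimal Q-functions are exactly linear in reference features that represent the reward linearly. If their reward assumption is read as applying to the users' rewards, Part 3 gives a counterexample. In that MDP, take the features of $s$ to be the reference log-odds at $s$ and the reward vector earned on entering $s$. These $d+2$ features represent the reference logits and all user rewards, and a context window containing the whole history gives decodability. Yet the dimension required by Part 3 is unbounded as $\varepsilon\to0$.

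**Remark 2 (Averaging over Prompts).** If $\gamma\le1/10$ and $\varepsilon\le\beta^{10}$, the bound $K\ge G(\lfloor cm^*\rfloor)$ in Part 3 holds even when each user's KL error is only averaged over one fixed prompt distribution.

## 4 The Lattice Souping Algorithm

Fix an order $k\ge1$ and a resolution $m\ge2k$, and put $n=\min\{m,\max\{d,2k\}\}$. The offline phase trains $\pi_v^*$ for each $v\in\Delta_m$.

The online phase forms $k$ unbiased random roundings of $w$ to the lattice. It combines their distributions with signs so that the first $k$ moments of the rounding error cancel.

1. Choose an integer vector $0\le g\le mw$ with $\sum_ig_i=m-n$, and set $u=(mw-g)/n\in\Delta$. If $n=m$, take $g=0$. Otherwise $g$ exists because $\sum_i\lfloor mw_i\rfloor\ge m-d\ge m-n$.
2. Start a Pólya urn with mass $\alpha u_i$ of color $i$. Draw $n$ times in proportion to mass, adding one unit of the drawn color each time. Let $Y$ be the vector of counts, and let $P_\alpha$ be the law of $(g+Y)/m\in\Delta_m$.
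3. For $0\le j<k$ put $\alpha_j=n(1+j/k)$, and define

$$\lambda(w)=\sum_{j=0}^{k-1}c_jP_{\alpha_j},\qquad c_j=\prod_{\substack{0\le i<k\\ i\ne j}}\frac{2k+i}{i-j}\ \prod_{i=1}^{k-1}\frac{\alpha_j+i}{i-n}.\tag{2}$$

Each $P_\alpha$ is given by the Dirichlet-multinomial formula, so the weights are deterministic and explicit. Decoding is one left-to-right pass.

**Proposition 1 (Convergence Rate).** *The weights (2) sum to one and have $\ell_1$ norm at most $82^{k-1}$. Let $\rho=B\sqrt{nk}/m$ and $C_1=5\cdot10^4$. If $C_1\rho\le1$, both KL divergences between $\tilde\pi_{\lambda(w)}$ and $\pi_w^*$ are at most $(C_1\rho)^{k+3}$ at every state.*

The guarantee also tolerates errors in training and in the user's preference.

**Proposition 2 (Imperfect Inputs).** *Take the weights from Part 1 of Theorem 1.*

1. *Suppose each trained specialist has the correct log-probability on every response, up to an error $\zeta\le\varepsilon^{1+2\gamma}/360$. Then mixing the trained logits gives KL error at most $2\varepsilon$.*
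2. *With exact specialists and an estimate $\hat w\in\Delta$,*

$$\mathrm{KL}_s(\tilde\pi_{\lambda(\hat w)}\|\pi_w^*)\le\Big(\sqrt\varepsilon+\frac{\|\hat w-w\|_1}{\sqrt8\,\beta}\Big)^2 .$$

Such tolerance is the reason for a polynomial budget. On the MDP of Part 2, a soup that stays $\varepsilon$-accurate under all training errors up to $\zeta$ must have $\|\lambda\|_1\le8\sqrt\varepsilon/\zeta$ (Appendix A.7).

The second statement shows that online learning needs to estimate only the $d$ parameters of $w$, however large $K$ is. Fitting $\lambda$ directly by a Bradley–Terry loss, as Chow et al. do, need not identify a good soup. With exact specialists, that loss depends only on $\sum_j\lambda_jv_j$. Formula (2) also fixes the higher moments of the weights.

## 5 Related Work

**Policy Composition.** Haarnoja et al. (2018) bound the error of averaging soft Q-functions, and Hunt et al. (2019) remove it with a learned correction that depends on the preference. Shi et al. (2024) derive logit mixing from the response-level product. The coverage bounds of Hamidieh et al. (2026) also concern that product. Kurennoy et al. (2026) show that the token-level decoder has fourth-order KL error as the experts approach one another on a fixed tree, which is the order of Proposition 1 at $k=1$. They and Chan et al. (2026) correct the decoder using extra rollouts. Rohatgi et al. (2025) show that value errors can grow with the horizon, but do not when the approximate value function is exact for another reward. Lemma 1 gives related protection to signed combinations of exact value functions.

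**Libraries and Representations.** Ramé et al. (2023) and Jang et al. (2023) merge one model per objective in parameter space. The closest size guarantee we know is that of Kim et al. (2026). They select one policy from a portfolio whose size, in fixed dimension, is polynomial in the inverse relative error. Touati and Ollivier (2021) and Zheng et al. (2026) study the dimension of forward-backward representations for all rewards in terms of the number of state-action pairs. We know of no earlier matching bounds in $d$, $\beta$ and $\varepsilon$ for logit soups.

**Mathematical Tools.** Approximation by Pólya urns, including the formal connection to interpolation at a negative parameter, goes back to Stancu (1968). Cancelling bias by combining positive operators goes back to Butzer (1953). The stopping argument in Lemma 1 follows the idea of Khas'minskii (1959). The lower bound synthesizes Fourier modes from sigmoids, in the spirit of Barron (1993). It then uses the Halász–Montgomery argument (Montgomery, 1971) and Gilbert–Varshamov packing.

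## 6 Conclusion

For bounded returns and polynomially bounded, prompt-independent weights, a soup needs $\binom{d+\Theta(m^*)}{d}$ specialists in the worst case. A fixed lattice attains this size at every response length. For $\varepsilon\le\beta^3$, learning a bounded representation cannot improve the law.

The constants are not optimized, and particular models may need far fewer specialists. We do not treat nonlinear or parameter-space merging. The optimal size of a learned representation remains open when $\varepsilon>\beta^3$. It also remains open in general for unlimited weights, where Parts 1 and 3 match if $d=O(L)$ or $\beta$ is fixed.

## Appendix A Derivations of Results in Sections 3 and 4

### A.1 Proof of Lemma 1

Put $\delta(s,a)=U(sa)-U(s)$ and $h(s)=\mathbb E_{a\sim p(\cdot|s)}\delta(s,a)^2$. Since the weights sum to one, $q(a|s)\propto p(a|s)e^{\delta(s,a)}$. If $\eta=0$ then $q=p$, so assume $\eta>0$. Note that $|\delta|\le\eta\le8^{-1/2}$.

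Run $p$ from $s$, and let $F_t=U(s_t)-U(s)$ and $\delta_t=\delta(s_t,a_t)$. Then

$$F_{t+1}^2-F_t^2=2F_t\delta_t+\delta_t^2,\qquad \mathbb E_p[\delta_t|s_t]=-\sum_j\lambda_j\mathrm{KL}\big(p(\cdot|s_t)\|p_j(\cdot|s_t)\big).$$

Summing over $t$, and using $|F_t|\le\eta$ and the KL chain rule, gives

$$\mathbb E_p\Big[\sum_th(s_t)\,\Big|\,s\Big]\le\eta^2+2\eta D=\kappa.\tag{3}$$

At a single state let $Z=\mathbb E_pe^\delta\ge e^{-\eta}\ge2/3$. For $|x|\le1$, both $e^x-1-x$ and $xe^x-e^x+1$ are at most $x^2$. Since $\log Z\le Z-1\le Z\log Z$,

$$\mathrm{KL}\big(p(\cdot|s)\|q(\cdot|s)\big)=\log Z-\mathbb E_p\delta\le h(s),$$

$$\mathrm{KL}\big(q(\cdot|s)\|p(\cdot|s)\big)=\frac{\mathbb E_p[\delta e^\delta]-Z\log Z}{Z}\le\tfrac32h(s).$$

The first inequality and (3) give $\mathrm{KL}_s(p\|q)\le\kappa$.

For the other direction, let $A=\sum_th(s_t)$ along the continuation. From any state, (3) gives $\Pr_p(A>4\kappa)\le1/4$. Pinsker's inequality then gives $\Pr_q(A>4\kappa)\le1/4+\sqrt{\kappa/2}\le1/2$.

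Let $W=\max_s\mathbb E_q[A|s]$, which is finite. Stop when the partial sum of $A$ first exceeds $4\kappa$. Each term is at most $\kappa$, so the stopped sum is at most $5\kappa$. Stopping occurs with probability at most $1/2$, and the remainder then has conditional mean at most $W$. Hence $W\le5\kappa+W/2$, and $\mathrm{KL}_s(q\|p)\le\frac32W\le15\kappa$. ∎

### A.2 Proof of Proposition 1

**Polynomial reproduction.** Write $(x)_b$ and $x^{(b)}$ for falling and rising factorials. For a multi-index $\mathbf b$ with sum $b\le k$, the urn's factorial moments are

$$F(\alpha):=\mathbb E\prod_i(Y_i)_{b_i}=(n)_b\,\frac{\prod_i(\alpha u_i)^{(b_i)}}{\alpha^{(b)}}.$$

The function $F(\alpha)\prod_{i=1}^{k-1}(\alpha+i)$ is a polynomial of degree at most $k-1$. This is clear for $b=0$, and for $b\ge1$ the factor $\alpha$ in the denominator cancels. Interpolating this polynomial at the $\alpha_j$ and evaluating at $-n$ gives

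$$\sum_jc_jF(\alpha_j)=F(-n)=\prod_i(nu_i)_{b_i}.$$

These products span the polynomials of degree at most $k$, and $w=(g+nu)/m$. Therefore

$$\sum_v\lambda_v(w)\,P(v)=P(w)\quad\text{for every polynomial }P\text{ of degree at most }k.\tag{4}$$

In particular, the weights sum to one. Since $n\ge2k$, each factor $|\alpha_j+i|/|i-n|$ is at most $5$. Thus

$$\sum_j|c_j|\le5^{k-1}\sum_j\frac{(3k)^{k-1}}{j!\,(k-1-j)!}=\frac{(30k)^{k-1}}{(k-1)!}\le(30e)^{k-1}\le82^{k-1}=:\Lambda .$$

**Concentration.** Fix $R\in[0,1]^{d+1}$ and $\alpha\ge n$. The mass-weighted average of $R_i$ in the urn is a martingale. Its $l$-th increment lies conditionally in an interval of length $1/(\alpha+l)$. Its total change is $\langle Y-nu,R\rangle/(\alpha+n)$. Also,

$$(\alpha+n)^2\sum_{l=1}^n(\alpha+l)^{-2}\le\frac{n(\alpha+n)}{\alpha}\le2n.$$

By Hoeffding's lemma, $X=B\langle v-w,R\rangle$ has mean zero under $v\sim P_\alpha$ and satisfies

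$$\mathbb E_{v}\,e^{\theta X}\le e^{\theta^2\sigma^2/2}\quad(\theta\in\mathbb R),\qquad\sigma^2=\frac{B^2n}{2m^2}=\frac{\rho^2}{2k}.\tag{5}$$

**Interpolating a log-partition function.** Let $\mu$ be any law of $R$ on $[0,1]^{d+1}$, and define

$$\Phi(\mu)=\sum_v\lambda_v\log\mathbb E_\mu e^{X}.$$

For fixed $v$, expand $z\mapsto\log\mathbb E_\mu e^{zX}$ to order $k$ at zero and evaluate at $z=1$. The Taylor polynomial has degree at most $k$ in $v$ and vanishes at $v=w$. By (4), it contributes nothing to $\Phi$.

Put $p=k+1$. The remainder is $1/p!$ times the $p$-th cumulant of $X$ under a tilted law $\mu_z\propto e^{zX}\mu$, for some $z\in[0,1]$. In the moment-cumulant formula, the absolute coefficients sum to at most the number of ordered partitions of $p$ objects. This number is at most $p^p\le e^pp!$. By Hölder's inequality, the remainder therefore has absolute value at most

$$e^p\,\mathbb E_{\mu_z}|X|^p\le e^p\,\mathbb E_\mu\big[|X|^pe^{|X|}\big]\,\mathbb E_\mu e^{|X|}\le e^p\,\mathbb E_\mu\big[|X|^pe^{2|X|}\big].$$

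The first step uses $1/\mathbb E_\mu e^{zX}\le\mathbb E_\mu e^{-zX}$. The second uses the nonnegative correlation of increasing functions of $|X|$.

Take $\theta=\sqrt p/\sigma\ge2$, and use $|x|^p\le(p/(e\theta))^pe^{\theta|x|}$. By (5), the mean absolute remainder under $v\sim P_{\alpha_j}$ is at most

$$2(\sigma\sqrt p)^p\,e^{(\theta+2)^2\sigma^2/2}\le2(e^2\sigma\sqrt p)^p\le2(e^2\rho)^{k+1}.$$

Hence $|\Phi(\mu)|\le2\Lambda(e^2\rho)^{k+1}$ for every $\mu$.

**From values to policies.** Apply Lemma 1 with target $\pi_w^*$ and prompt $s_0$. Let $\mu_s$ be the law of $R$ under $\pi_w^*$ given $s$. By (1),

$$U(s)=\Phi(\mu_s)-\Phi(\mu_{s_0}),\qquad \mathrm{KL}_s(\pi_w^*\|\pi_v^*)=\log\mathbb E_{\mu_s}e^X-\mathbb E_{\mu_s}X .$$

By Jensen's inequality and (5), this divergence has mean at most $\sigma^2/2$ under each $P_{\alpha_j}$. We may therefore take

$$\eta=4\Lambda(e^2\rho)^{k+1},\qquad D=\Lambda\rho^2/4.\tag{6}$$

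Then $15\kappa\le255\Lambda^2(e^2\rho)^{k+3}\le(C_1\rho)^{k+3}\le1$, because $82^2e^2\le C_1$. Lemma 1 completes the proof. ∎

### A.3 Proof of the Upper Bounds

For Theorem 1, let $\gamma'=\min\{\gamma,1\}$ and $k=\lceil\gamma'L/5\rceil\le2L$. Then $82^{k-1}\le\varepsilon^{-\gamma}$. If $m\ge Cm^*$ with $C\ge4$, then $m\ge2k$ and

$$\rho^2\le\frac{B^2k\min\{m,d+2k\}}{m^2}\le\max\Big\{\frac2C,\frac8{C^2}\Big\}.$$

Choose $C$ so that $C_1\rho\le e^{-5/\gamma'}$. Proposition 1 gives error at most $\varepsilon$.

For Theorem 2, take $k=1$, so that the weights form a probability vector. For $m\ge Cm_1$ and a large absolute $C$, we have $C_1\rho\le\varepsilon^{1/4}$. The error is again at most $\varepsilon$. ∎

### A.4 A Counting Lemma

Let $\xi$ be uniform on $[-1,1]^{d+1}$, and let $\|\cdot\|$ be the norm of the complex space $L^2(\xi)$. For $N>0$ define $\chi_v(\xi)=e^{iN\langle v,\xi\rangle}$. With $\operatorname{sinc}x=\sin(x)/x$,

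$$\langle\chi_v,\chi_w\rangle=\prod_{l=0}^d\operatorname{sinc}\big(N(v_l-w_l)\big),\qquad\|\chi_v-\chi_w\|\le N\|v-w\|_2.\tag{7}$$

**Lemma 2.** *Fix $c_0,C_0>0$. Let $B,L\ge1$ be any numbers, $m=B\min\{\sqrt{L(d+L)},BL\}$, and $N\ge c_0BL$. Let $K\ge1$ and $\Psi_0,\dots,\Psi_K\in L^2(\xi)$. Suppose every $w\in\Delta$ has complex coefficients $b_j$ with $\|\chi_w-\sum_jb_j\Psi_j\|\le1/2$. Then $K\ge G(\lfloor cBL\rfloor)$. If also $\sum_j|b_j|\|\Psi_j\|\le e^{C_0L}$ for every $w$, then $K\ge G(\lfloor cm\rfloor)$. Here $c>0$ depends only on $c_0,C_0$.*

*Proof.* We prove three estimates, one for each regime.

**Dimension.** There are $G(\lfloor N/\pi\rfloor)$ points of $\Delta$ whose coordinates $1,\dots,d$ are multiples of $\pi/N$. Their functions $\chi_w$ are orthonormal. Each has a projection of squared norm at least $3/4$ onto the span of the $\Psi_j$. By Bessel's inequality,

$$K+1\ge\tfrac34G(\lfloor N/\pi\rfloor).\tag{8}$$

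**Reduction to covering.** Now assume the coefficient bound. Put $S=e^{C_0L}$ and $\ell=(2C_0+3)L$, so that $e^\ell\ge8S^2$. Normalize the nonzero $\Psi_j$. Each $\chi_w$ then has correlation at least $1/(2S)$ in absolute value with one of them.

Choose a maximal set $\mathcal W\subset\Delta$ with pairwise $|\langle\chi_v,\chi_w\rangle|<e^{-\ell}$. It is finite by compactness. Suppose $h$ of its members have correlation at least $1/(2S)$ with the same $\Psi_j$. Summing them with aligned phases gives $h^2/(4S^2)\le h+h^2e^{-\ell}$, so $h\le e^\ell$. Thus $K+1\ge e^{-\ell}|\mathcal W|$.

By maximality, every $w\in\Delta$ has some $v\in\mathcal W$ with

$$\prod_{l=1}^d\big|\operatorname{sinc}(N(v_l-w_l))\big|\ge e^{-\ell}.\tag{9}$$

We have $|\operatorname{sinc}x|\le e^{-x^2/6}$ for $|x|\le\pi$, and $|\operatorname{sinc}x|\le1/|x|$ otherwise. Consequently,

$$\int_{\mathbb R}|\operatorname{sinc}x|^p\,dx\le\frac6{\sqrt p}\quad(p\ge2),\qquad|\operatorname{sinc}x|\le e^{-\min\{x^2,1\}/6}.$$

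**Volume.** Suppose $d\ge2\ell$. Raise (9) to the power $p=d/\ell$, sum over $v$, and integrate over $(w_1,\dots,w_d)$. This gives $1/d!\le|\mathcal W|\,e^d\,(6/(N\sqrt p))^d$. Hence

$$K+1\ge e^{-\ell}\Big(\frac N{17\sqrt{d\ell}}\Big)^d.\tag{10}$$

**Sparse packing.** Let $1\le J\le d$ be an integer with $\min\{J,N^2/J\}>24\ell$. Form $J$ disjoint blocks of $b=\lfloor d/J\rfloor$ coordinates among $1,\dots,d$. Consider the $b^J$ vectors that put mass $1/J$ on one coordinate in each block.

At most $2^Jb^{J/2}$ of these differ from a given one in at most $J/2$ blocks. Greedy selection therefore gives at least $(b/4)^{J/2}$ vectors that pairwise differ in more than $J/2$ blocks. Any two of them satisfy

$$\sum_{l=1}^d\min\{N^2(w_l-w'_l)^2,1\}\ge\min\{N^2/J,J\}>24\ell.$$

By (9), the corresponding sum between $w$ and its point $v$ is at most $6\ell$. Since $\min\{(x+y)^2,1\}\le2\min\{x^2,1\}+2\min\{y^2,1\}$, no two selected vectors share a point $v$. Hence

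$$K+1\ge e^{-\ell}\Big(\frac d{8J}\Big)^{J/2}.\tag{11}$$

**Combining the estimates.** We choose constants in this order: $A_1$ large, $\tau$ small, $A$ large, and $c$ small. Put $n=\lfloor cm\rfloor$. The case $n=0$ is trivial. For $n\ge1$ it suffices to show $K+1\ge2G(n)$.

*Case 1: $m\le ABL$.* For small $c$ we have $N/\pi\ge5n$. Also $G(5n)/G(n)\ge(5n+1)/(n+1)\ge3$, so (8) suffices. The same argument with $BL$ in place of $m$ proves the lemma's first claim.

In the remaining cases $m>ABL$. Hence $d>(A^2-1)L\ge2\ell$ and $m\le B\sqrt{2dL}$.

*Case 2: $m\ge A_1d$.* By (10), $K+1\ge(c_1m/d)^d$, where $c_1>0$ depends only on $c_0,C_0$. If $1/A_1$ and $c$ are at most $c_1/(4e)$, then

$$G(n)\le\big(e(d+n)/d\big)^d\le\big(c_1m/(2d)\big)^d\le (K+1)/2.$$

*Case 3: $m<A_1d$.* Put $J=\lfloor\tau m\rfloor$. For small $\tau$ and large $A$, we have $J>24\ell$, $J\ge\tau m/2$ and $x:=d/(8J)\ge4$. Since $m\le B^2L$, we also have $N^2/J\ge c_0^2L/\tau>24\ell$. By (11),

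$$K+1\ge e^{-J/24}x^{J/2}\ge x^{J/3}.$$

For $c\le\tau/200$ we have $n\le J/100$, so

$$G(n)\le(2ed/n)^n\le(1600ex)^{J/100}\le x^{J/12}.$$

Thus $K+1\ge G(n)^4\ge2G(n)$. ∎

### A.5 Hard Prompts

**Realizing a log-odds function.** For $a\in\{0,1\}$, let

$$Z_a(v)=\sum_jb_{aj}\,e^{B\langle v,\xi_{aj}\rangle/2}$$

be a finite sum with $b_{aj}>0$ and $\xi_{aj}\in[-1,1]^{d+1}$. Create a prompt whose two-token response $(a,j)$ has reference probability proportional to $b_{aj}$ and terminal reward $(\mathbf 1+\xi_{aj})/2$.

By (1), the first-token log-odds of $\pi_v^*$ are $f(v)=\log(Z_1(v)/Z_0(v))$. Those of $\pi_{\rm ref}$ are $f(0)$. All prompts below have $0\le f\le\log2$.

Suppose a policy with first-token log-odds $\tilde f$ has KL error $\kappa\le1/72$ for user $w$. By Pinsker's inequality, its first-token probability is within $\sqrt{\kappa/2}\le1/12$ of the target, which lies in $[1/2,2/3]$. The logit has derivative at most $16/3$ on $[1/4,3/4]$. Hence

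$$|\tilde f-f(w)|\le4\sqrt\kappa.\tag{12}$$

**Making the prompt set finite.** Each family below is indexed continuously by a compact parameter set. We keep a finite subfamily, together with a measurable rounding of the parameters that changes $f(v)$ by at most $\varepsilon^{\gamma+1/2}/4$ for all $v\in\Delta\cup\{0\}$.

For a basis of specialists, put $v_0=0$ and $\lambda_0=1-\sum_{j\ge1}\lambda_j$. The soup's log-odds are $\sum_{j=0}^K\lambda_jf(v_j)$. Accuracy with budget $\varepsilon^{-\gamma}$ thus implies, for every parameter value,

$$\Big|f(w)-\sum_{j=0}^K\lambda_j(w)f(v_j)\Big|\le5\sqrt\varepsilon,\qquad\sum_{j=0}^K|\lambda_j(w)|\le3\varepsilon^{-\gamma}.\tag{13}$$

**The families.** Define

$$H_u(v)=\prod_{l=0}^d\cosh\frac{B(v_l-u_l)}2\ \ge\ 1+\frac{B^2\|v-u\|_2^2}8.\tag{14}$$

A *bump prompt*, indexed by $u\in\Delta$, has $Z_0=H_u$ and $Z_1=H_u+1$.

A *threshold prompt* has $Z_0=H+e^{z-t}$ and $Z_1=Z_0+1$, where $z=B\langle v-u,\xi\rangle/2$. Its parameters are $\xi\in[-1,1]^{d+1}$ and $t\in[-t_0,t_0+1]$. In the *plain* family, $u=0$ and $H=1$, so two tokens suffice at each step. In the *localized* family, $u\in\Delta$ is a further parameter and $H=H_u(v)$.

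**Extracting a Fourier mode.** For sufficiently small $\varepsilon$, choose an odd multiple $\omega$ of $\pi/\log2$ in $[L/80,L/40]$. Put

$$N=\frac{\omega B}2\ge\frac{BL}{160},\qquad h=\frac\pi\omega\le\log2,\qquad\Gamma=\frac{\omega\sinh\pi\omega}{4\pi}\le\varepsilon^{-1/10}.$$

For a function $\varphi(\xi,t)$, define

$$\mathcal T\varphi(\xi)=-\Gamma\int_{-t_0}^{t_0}e^{i\omega t}\big[\varphi(\xi,t+h)-\varphi(\xi,t)\big]\,dt.$$

Then $\|\mathcal T\varphi\|_\infty\le4\Gamma t_0\|\varphi\|_\infty$. Fix $u,v$, and regard the log-odds $f$ of a threshold prompt as a function of $(\xi,t)$. We claim that

$$\big|\mathcal Tf-E(H)e^{i\omega z}\big|\le8\Gamma e^{-t_0/2}\sqrt{e^{|z|}/H},\qquad E(H)=\frac{H^{-i\omega}-(H+1)^{-i\omega}}2.\tag{15}$$

Note that $|E|\le1$, and that $E(1)=1$ by the choice of $\omega$.

To prove (15), put $y_0=z-\log(H+1)$ and $y_1=z-\log H$. Let $\varrho(x)=e^x/(1+e^x)^2$ be the logistic density. Then

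$$f=\log(1+e^{t-y_0})-\log(1+e^{t-y_1}),$$

$$f(\xi,t+h)-f(\xi,t)=\int_0^h\!\!\int_{y_0}^{y_1}\varrho(t+x-y)\,dy\,dx .$$

The characteristic function of $\varrho$ is $\pi\omega/\sinh\pi\omega$, and $\int_0^he^{-i\omega x}dx=2/(i\omega)$. The integral of this difference against $e^{i\omega t}$ over all of $\mathbb R$ is therefore

$$\frac{\pi\omega}{\sinh\pi\omega}\cdot\frac2{i\omega}\cdot\frac{e^{i\omega y_1}-e^{i\omega y_0}}{i\omega}=-\frac{E(H)e^{i\omega z}}\Gamma .$$

For the tail, use $\varrho(x)\le e^{-|x|/2}$, $y_1-y_0\le1/H$ and $|y|\le|z|+\log(2H)$. These bound the difference by $2e^{-|t|/2}\sqrt{e^{|z|}/H}$. Integrating over $|t|>t_0$ gives (15).

### A.6 Proof of the Lower Bounds

Let $\varepsilon_0>0$ be a sufficiently small constant depending only on $\gamma$.

**Theorem 1, Part 2, for $\varepsilon\le\varepsilon_0$.** Use the localized family with $t_0=2(\gamma+1)L$. For user $w$, consider the prompts with $u=w$. There $e^{i\omega z}=\chi_v\overline{\chi_w}$.

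Since $\sinh(x)/x\le\cosh x$, we have $\mathbb E_\xi e^{|z|}\le2H_w(v)$. The error in (15) thus has $L^2$ norm at most $12\Gamma\varepsilon^{\gamma+1}$ for every $v$. Apply $\mathcal T$ to the difference in (13) and multiply by $\chi_w$. This gives

$$\Big\|\chi_w-\sum_{j=0}^K\lambda_jE\big(H_w(v_j)\big)\chi_{v_j}\Big\|\le\Gamma\big(20t_0\sqrt\varepsilon+48\varepsilon\big)\le\tfrac12 .$$

The coefficients have absolute sum at most $3\varepsilon^{-\gamma}$. Lemma 2, with $\Psi_j=\chi_{v_j}$, proves the claim.

**Theorem 1, Part 2, for $\varepsilon_0<\varepsilon\le10^{-3}$.** Use bump prompts. At $u=w$ we have $f(w)=\log2$ and $f(v)\le1/H_w(v)$. By (13), some $v_j$ satisfies $H_w(v_j)\le6\varepsilon_0^{-\gamma}$. By (14), $\|v_j-w\|_2\le C_2\beta$ with $C_2$ depending only on $\gamma$.

Take $N=B/(2C_2)$. Then (7) gives $\|\chi_w-\chi_{v_j}\|\le1/2$. Since $L\le\log(1/\varepsilon_0)$, Lemma 2 applies again.

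**Theorem 1, Part 3.** If $\varepsilon>\varepsilon_0$, then $B\le\varepsilon^{-1/3}$ and $L$ are bounded. So is $m^*\le B^2L$, and the claims are trivial for small $c$.

Otherwise use the plain family with $t_0=B+2L$. Let $s(\xi,t)$ be the rounded prompt and $\varphi_0(\xi,t)$ its reference log-odds. Put $\lambda_0=1$ and

$$\varphi_j(\xi,t)=B\big[\psi_j(s(\xi,t),1)-\psi_j(s(\xi,t),0)\big]\qquad(j\ge1).$$

By (12), $\sum_{j=0}^K\lambda_j(w)\varphi_j$ is uniformly within $5\sqrt\varepsilon$ of $f(w)$. Since $|z|\le B/2$, (15) gives

$$\Big\|\chi_w-\sum_{j=0}^K\lambda_j(w)\,\mathcal T\varphi_j\Big\|\le\Gamma\big(20t_0\sqrt\varepsilon+8\varepsilon\big)=O(L\varepsilon^{1/15})\le\tfrac12 .$$

This step does not use the budget. Lemma 2, with $\Psi_j=\mathcal T\varphi_j$, gives $K\ge G(\lfloor cBL\rfloor)$. Under the budget we also have

$$\sum_j|\lambda_j|\,\|\Psi_j\|\le8\Gamma t_0B(1+\varepsilon^{-\gamma})\le\varepsilon^{-\gamma-1},$$

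so Lemma 2 gives $K\ge G(\lfloor cm^*\rfloor)$. ∎

**Remark 2.** In the last construction, draw $(\xi,t)$ uniformly and round it to a prompt. Under the remark's hypotheses, the log-odds error is always at most $\log2+2B\varepsilon^{-\gamma}\le3\varepsilon^{-1/5}$. Together with (12), this bounds it by $26\varepsilon^{-1/5}\sqrt\kappa$ at a prompt with any KL error $\kappa$.

Its root mean square is therefore $O(\varepsilon^{3/10})$. By Cauchy–Schwarz, applying $\mathcal T$ gives $L^2$ error $O(\Gamma t_0\varepsilon^{3/10})=O(L\varepsilon^{1/10})$. The rest of the proof is unchanged. ∎

**Theorem 2.** Use bump prompts and (13) with $\gamma=0$. Take a user with $w_0\ge1/2$ and the prompt $u=w$. Since $B\ge8$, we have $f(0)\le\log(1+1/\cosh2)<0.24$.

The soup's log-odds equal $f(0)+\sum_{j\ge1}\lambda_j(f(v_j)-f(0))$. The unit budget therefore gives some $j\ge1$ with

$$|f(v_j)-f(0)|\ge\log2-f(0)-5\sqrt\varepsilon>0.24 .$$

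As $f\ge0$, the difference $f(v_j)-f(0)$ must be positive. So $f(v_j)\ge\log2-5\sqrt\varepsilon$, which implies $H_w(v_j)\le1+20\sqrt\varepsilon$. By (14), $\|v_j-w\|_2\le13/M$.

The map $v\mapsto2v-(1,0,\dots,0)$ sends $\{w\in\Delta:w_0\ge1/2\}$ onto $\Delta$. The images of the $v_j$ thus come within $26/M$ of every point of $\Delta$. Take $N=M/52$ in (7), and apply Lemma 2 with $(B,L)$ replaced by $(M,1)$. This gives $K\ge G(\lfloor cm_1\rfloor)$. ∎

### A.7 Proof of Proposition 2

For the first claim, errors of $\zeta$ on complete responses change prefix log-probabilities by at most $\zeta$. They change continuation log-probabilities by at most $2\zeta$. Both $\eta$ and $D$ in (6) therefore increase by at most $2\Lambda\zeta$.

Since $\eta\le1$, $D\le\Lambda$ and $\zeta\le1$, the quantity $\kappa$ increases by at most $24\Lambda^2\zeta$. Lemma 1 gives error at most $\varepsilon+360\varepsilon^{-2\gamma}\zeta\le2\varepsilon$.

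For the second claim, put $q=\tilde\pi_{\lambda(\hat w)}$ and $\delta=B\|\hat w-w\|_1$. On continuations from $s$, the function $F=\log(\pi_{\hat w}^*/\pi_w^*)$ has range of length at most $\delta$. Hoeffding's lemma gives $\mathbb E_{\pi^*_{\hat w}}F\le\delta^2/8$. By Pinsker's inequality,

$$\mathrm{KL}_s(q\|\pi_w^*)=\mathrm{KL}_s(q\|\pi_{\hat w}^*)+\mathbb E_qF\le\varepsilon+\frac{\delta^2}8+\delta\sqrt{\frac\varepsilon2}=\Big(\sqrt\varepsilon+\frac\delta{\sqrt8}\Big)^2 .$$

Finally, we prove the statement about the budget that follows the proposition. On a hard prompt, shift the first-token log-odds of specialist $j$ by $\zeta\operatorname{sign}(\lambda_j)$. This changes its response log-probabilities by at most $\zeta$, and it shifts the soup's log-odds by $\zeta\|\lambda\|_1$. If the soup is $\varepsilon$-accurate both before and after, (12) gives $\zeta\|\lambda\|_1\le8\sqrt\varepsilon$. ∎
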